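\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\sech}{sech}
\begin{document}
\title{Chaotic Boltzmann machines with many elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that large chaotic Boltzmann machines can sample the Boltzmann
distribution without noise and without any irrationality condition.
We treat the spin glass with weights $\pm\beta/\sqrt d$ on locally tree-like
$d$-regular graphs, started from the invariant measure,
in the limit of large size and then large degree.
With the standard bounded speed function, the same for every element,
time averages converge to Boltzmann averages for $1/\sqrt2\le\beta\le1$,
that is, up to and including the spin-glass transition.
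For smaller $\beta>0$ the same holds after a uniformly small change of the
speed function. For every $0<\beta\le1$ the limiting autocorrelation has
absolutely continuous spectrum away from frequency zero.
\end{abstract}

\maketitle

\section{Introduction}

A chaotic Boltzmann machine \cite{SIHA} replaces the random updates of a
Boltzmann machine by a deterministic pseudo-billiard.
In simulations it reproduces the statistics of large spin systems,
including critical exponents \cite{Smc},
and it has been built in hardware (see, e.g., \cite{Yosh}).

The theory is far behind the simulations.
The Boltzmann distribution defines an invariant measure \cite{NBW},
but it does not follow that a single orbit samples it.
Suzuki \cite{Stwo} proved correct sampling for two elements,
where the motion reduces to an irrational rotation,
and left larger machines open.
The ergodicity results of \cite{NBW} also concern systems that reduce to
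rotations. With three elements, regular islands are seen numerically
\cite{Montes}.
Lee, Chowdhury and Camsari \cite{LCC} point out that the question is
unresolved for large networks, and suggest that rounding errors and randomized
initial phases may account for the good numerical results.

In this paper, we show that a large machine can sample correctly
under its exact dynamics, because the elements form a heat bath for one another.
We know of no earlier sampling theorem for large machines
whose elements all follow the same standard rule.
For two elements, this is the resonant case excluded in \cite{Stwo}.

The proof has four steps.
We first reduce the machine to one element coupled to a Gaussian field,
whose covariance is proportional to the autocorrelation of the element itself.
We then show that this self-consistency forbids quasi-periodic motion,
and next that it prevents the field from being predictable from its past.
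Finally, we deduce ergodicity by a version of Hopf's argument \cite{Hopf}.

The first step is a dynamical mean-field theory. Such theories are well known
for stochastic spin dynamics \cite{SZ,BG,Sz}.
The last step is close in spirit to the work of Jak\v si\'c and Pillet
\cite{JP} on a Hamiltonian system coupled to a Gaussian reservoir.
There the spectral properties of the reservoir are hypotheses.
Here they must be derived from the deterministic dynamics,
and the two middle steps, which do this, are the main new ideas.

\section{Chaotic Boltzmann Machines with Many Elements}

Let the states $s_i\in\{-1,1\}$ sit on the vertices of a graph, and let
\[
P[s]\propto\exp\Bigl(\sum_{\{i,j\}}J_{ij}s_is_j\Bigr),
\qquad h_i=\sum_jJ_{ij}s_j .
\]
We unfold the internal state of each element to a phase
$\theta_i\in\R/2\mathbb Z$, with $s_i=(-1)^{\lfloor\theta_i\rfloor}$.
The machine is
\begin{equation}
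\frac{d\theta_i}{dt}=r(s_ih_i). \label{eq:cbm}
\end{equation}
We call the speed function $r:\R\to(0,1]$ \emph{admissible} if it is real
analytic, $r(y)e^y$ is even, and $r'/r$ and $r''$ are bounded.
The evenness says that the speed is $C_iP[s_i\mid s_{\setminus i}]^{-1}$
with $C_i$ independent of $s_i$, as required in \cite{Stwo}.
The \emph{standard} speed function is
\[
r_0(y)=\frac1{1+e^{2y}} .
\]
It gives Eq.~(8) of \cite{Smc}, and it is the rule
$dx_i/dt=\tanh h_i-s_i$ of the chaotic bits of \cite{LCC}.

Draw $s$ from $P$, and draw the fractional parts of the phases independently
and uniformly. This law is invariant, because the flux $P[s]\,r(s_ih_i)$ is the
same on both sides of a face \cite{NBW}. The same is true if biases are added.
We call this law the \emph{equilibrium}, and we start the machine from it.

For each $d$, take a sequence of $d$-regular graphs on $N\to\infty$ vertices
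with $o(N)$ cycles of each fixed length.
Typical random regular graphs are an example.
The weights are $J_{ij}=\pm w$ with independent fair signs,
where $w=\beta/\sqrt d$.
In this normalization the mean-field spin-glass transition is at $\beta=1$
(cf.\ \cite{ALR,GT}).

Our condition on $r$ and $\beta$ is an explicit Gaussian integral.
Let $(y_t)_{0\le t\le1}$ be the Gaussian process with mean $\beta^2$ and
covariance $\beta^2(1-2\nu|t-u|)$, where $\nu=\E\,r(y_0)$. Put
\begin{equation}
\Lambda=4\beta^2\int_0^1\E\,\frac{r'(y_0)^2}{r(y_t)}\,dt. \label{eq:Lambda}
\end{equation}

To observe the machine, fix $k$ and choose an element $i_1$ uniformly.
Choose $i_2,\dots,i_k$ either as distinct random neighbors of $i_1$,
or independently and uniformly among all elements.
For a bounded continuous function $f$ on $(\{-1,1\}\times\R)^k$,
let $f(t)$ be its value at $(s_{i_a}(t),h_{i_a}(t))_{a\le k}$.
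Let $\langle f\rangle$ be its average under $P$,
for the given weights and elements.

\begin{thm}\label{thm:main}
Let $r$ be admissible, $0<\beta\le1$ and $\Lambda>1$. Then
\begin{equation}
\lim_{T_0\to\infty}\limsup_{d\to\infty}\limsup_{N\to\infty}
\sup_{T_0\le T\le\infty}
\E\left|\frac1T\int_0^Tf(t)\,dt-\langle f\rangle\right|^2=0 .
\label{eq:main}
\end{equation}
The expectation is over the signs, the chosen elements and the initial values.
\end{thm}

The case $T=\infty$, with $f$ the indicator of a configuration,
is the counterpart of the proposition of \cite{Stwo}.
For finite $T$, the theorem says that the time needed for a given accuracy
does not grow with $N$ or $d$.
The conclusion is false at $\beta=0$, where all elements have the same period
and keep their phase differences forever.

\begin{prop}\label{prop:gain}
\textup{(a)} If $r=r_0$ and $1/\sqrt2\le\beta\le1$, then $\Lambda>1$.

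\textup{(b)} For any admissible $r$, $\beta>0$ and $\eta>0$, the function
$r(y)(1+\eta\sin^2ny)/(1+\eta)$ is admissible,
and it has $\Lambda>1$ for all large $n$.
\end{prop}

The next statement needs no condition on $\Lambda$, except in its last sentence.

\begin{thm}\label{thm:spec}
Let $r$ be admissible and $0<\beta\le1$.
Let $C(t)=\int e^{i\omega t}\rho(d\omega)$ be any limit point,
as $N\to\infty$ and then $d\to\infty$, of $\E\,N^{-1}\sum_is_i(0)s_i(t)$.
Away from $0$, the measure $\rho$ has a density bounded by $1/(\beta|\omega|)$.
Hence $C(t)\to q:=\rho(\{0\})$ as $t\to\infty$.
If $\Lambda>1$, then $q=0$.
\end{thm}

In the proofs, a change of state is called a \emph{flip}.
Since $r\le1$, successive flips of an element are at least one unit of time apart.
We fix a common bound $K$ for $|r'/r|$ and $|r''|$,
so that $|r'|\le K$ and $1/r(y)\le e^{K|y|}/r(0)$.

\section{Proof: Reduction to One Element}

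\subsection*{From graphs to trees}
Fix $d$, and call an element \emph{ready} if its phase is within $1/(2d)$
of the next integer.
During a time $1/(2d)$ only ready elements can flip,
so influence travels only along paths of ready elements.
In equilibrium, elements are ready independently with probability $1/(2d)$.
Thus a ready path of length $n$ starts at a given element with probability
at most $2^{-n}$.

Apply this to successive time intervals and a decreasing sequence of balls.
We find that the motion of an element and its neighbors up to time $T$
is determined by the weights and initial values within distance $R$,
except with a probability that tends to zero as $R\to\infty$.
This is uniform over graphs of degree at most $d$.

In particular, the machine is defined on infinite trees as the limit of finite
truncations. It preserves the equilibrium whose marginals are the equilibria of
the finite subtrees. On a tree we can make all weights equal to $+w$ by
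shifting some phases by $1$, which only changes the signs of some pairs
$(s_i,h_i)$.

\begin{lem}\label{lem:local}
Let $\beta\le1$. As $N\to\infty$, the processes $(s_i,h_i)$ of the chosen
elements converge in finite-dimensional distributions to the corresponding
processes on the $d$-regular tree with random signs.
For independently chosen elements, the trees are independent.
\end{lem}

\begin{proof}
By the above, it suffices to show that the empirical distribution of $(J,s)$ on
balls of fixed radius converges in probability to the tree distribution.
We use the standard planting argument \cite{AC}.

Let $Z$ be the partition function. If the joint law of $(J,s)$ is multiplied by
$Z/\E Z$, then all the variables $s_i$ and $J_{ij}s_is_j$ become independent,
with the same laws as on the tree.
Under this new law, a fixed deviation of the empirical distribution has
probability at most $e^{-cN}$ for large $N$.
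It is therefore enough to show that $Z\ge e^{-o(N)}\E Z$
with probability tending to one.

Put $x=\tanh^2w$, so that $(d-1)x<1$.
Summing over subgraphs $F$ with even degrees, as in \cite{ALR}, we obtain
\[
\frac{\E Z^2}{(\E Z)^2}=\sum_Fx^{|F|}
\le\prod_{\text{cycles }\gamma}(1+x^{|\gamma|})=e^{o(N)} .
\]
Here we used that the number of $n$-cycles is at most $Nd(d-1)^{n-1}$,
and is $o(N)$ for fixed $n$.
By the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability $e^{-o(N)}$.
The bounded differences inequality for $\log Z$ completes the proof.
\end{proof}

\subsection*{Stability of a branch}
From now on all weights are $+w$.
A \emph{branch} is a rooted tree in which every vertex has $d-1$ children.
Let $\mu'$ be its equilibrium. For an initial value $z$,
let $S_u(z)$ be the state of the root $o$ at time $u\ge0$.

\begin{lem}\label{lem:stab}
Add to $h_o$ a bias $w\sigma(t)$, where $\sigma:[0,T]\to\{-1,0,1\}$ has at most
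two jumps. If $z$ has law $\mu'$, then the state of the root at time $T$ differs
from $S_T(z)$ with probability $O(\sqrt w)$ as $d\to\infty$.
This is uniform in $\sigma$ and in bounded $T$.
\end{lem}

\begin{proof}
We work on a finite truncation, with constants independent of its depth.
Use the bias $\lambda w\sigma$ with $0\le\lambda\le1$.
The speeds are positive and piecewise constant, so the phases, lifted to $\R$,
are Lipschitz in $\lambda$.
Put $D_i=\partial\theta_i/\partial\lambda$.
It suffices to show that $\E|D_o(T)|=O(w)$ uniformly in $\lambda$,
since the unperturbed phase at time $T$ is uniformly distributed.

Between flips only $D_o$ changes, at a rate of at most $Kw$.
Suppose that $j$ flips, and that its speed just before is $r_j$.
Then $D_i$ changes by $D_j/r_j$ times the jump in the speed of $i$.
This change is at most $A_{ij}|D_j|/r_j$, where $A$ is the identity plus $2Kw$
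times the adjacency matrix.
The adjacency matrix of the tree has norm at most $2\sqrt d$,
so $\|A\|\le1+4K\beta$.

Split $[0,T]$ into $m\le2T+3$ intervals of length at most $1/2$ on which
$\sigma$ is constant. Iterating the bound on the jumps, we obtain
\begin{equation}
|D_o(T)|\le KwT\sum_{\gamma_1,\dots,\gamma_m}\ \prod_{p=1}^m
A(\gamma_p)W_p(\gamma_p). \label{eq:walks}
\end{equation}
The walks $\gamma_p$, possibly of length zero, concatenate to a walk from $o$
to $o$. For $\gamma=(v_0,\dots,v_n)$ we write
$A(\gamma)=\prod_{l<n}A_{v_{l+1}v_l}$.
We put $W_p(\gamma)=\prod_{l<n}1/r_{v_l}$ if $v_0,\dots,v_{n-1}$ flip in this
order during the $p$th interval, and $W_p(\gamma)=0$ otherwise.

We claim that
\begin{equation}
\E\,W_p(\gamma)^m\le M^{n+1}/n! \label{eq:W}
\end{equation}
with $M$ independent of $d$.
At the start of the interval, the law of the system has bounded density with
respect to the equilibrium for the current bias.
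So we may assume that it is this equilibrium.
No element flips twice in the interval,
so we may also assume that $v_0,\dots,v_{n-1}$ form a self-avoiding path.

Condition on the initial states along this path and on the initial values off it.
Prescribed flip times $t_0<\dots<t_{n-1}$ on the path determine the motion of all
other elements.
They also determine the initial distance of $\theta_{v_l}$ to the next integer,
which is the integral of its speed up to $t_l$.
This distance depends only on $t_0,\dots,t_l$,
and its derivative in $t_l$ is $r_{v_l}$.
The distances are independent and uniform, so a change of variables gives
\[
\E\,W_p(\gamma)^m\le\int_{t_0<\dots<t_{n-1}}
\E\prod_{l<n}r_{v_l}^{\,1-m}\,dt ,
\]
where the flip times on the right are prescribed.

Given the initial states on the path, the subtrees hanging from it now evolve
independently.
Those attached to $v_l$ are stationary up to time $t_l$,
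since $s_{v_l}$ is constant until then.
Their contribution to $h_{v_l}(t_l)$ is $w$ times a sum of at most $d$
independent signs, each with mean at most $2w$ in absolute value.
The remaining contribution is at most $3w$.
By Hoeffding's inequality, the last expectation is at most a constant to the
power $n$. This proves Eq.~(\ref{eq:W}).

H\"older's inequality in Eq.~(\ref{eq:walks}) now gives
\[
\E|D_o(T)|\le KwT\Bigl(\sum_{n\ge0}\|A\|^n\bigl(M^{n+1}/n!\bigr)^{1/m}\Bigr)^m
=O(w). \qedhere
\]
\end{proof}

\subsection*{The limit system}
Let $\Gamma$ be a Lipschitz stationary covariance function with
$\Gamma(0)=\beta^2$.
Let $\xi$ be a centered Gaussian process on $\R$ with covariance $\Gamma$
and continuous paths.
Let $\theta$ be an independent uniform phase, and $s=(-1)^{\lfloor\theta\rfloor}$.
Define a flow $\Phi_t(\theta,\xi)=(\theta(t),\xi_t)$ by
\begin{gather}
\xi_t(u)=\xi(t+u)-\int_0^t\Gamma(t+u-v)\,ds(v), \label{eq:xi}\\
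h(t)=\xi_t(0)+\beta^2s(t),\qquad \frac{d\theta}{dt}=r(sh). \label{eq:h}
\end{gather}
Between flips $\xi_t$ is translated, and at a flip from $s$ to $-s$ it jumps by
$2s\Gamma$. The equations are solved uniquely from flip to flip, in both
directions of time. The path of $(s,h)$ between times $0$ and $t$ depends only
on $\theta$ and on $\xi$ between these times.

The flow preserves the law of $(\theta,\xi)$.
Between flips it is a translation of $\xi$ together with a $\xi$-dependent shift
of $\theta$.
Just before a flip, the flux is $r(y)$ times the Gaussian measure,
where $y=s\xi(0)+\beta^2$.
The jump changes $y$ to $-y$.
By the Cameron--Martin formula, it multiplies the Gaussian measure by $e^{-2y}$.
Since $r(-y)e^{-2y}=r(y)$, the two fluxes agree.

We call $\Gamma$ \emph{self-consistent} if $\Gamma=\beta^2C$,
where $C(t)=\E[s(0)s(t)]$.

\begin{lem}\label{lem:mf}
Every sequence $d\to\infty$ has a subsequence with the following property for
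some self-consistent $\Gamma$.
On the $d$-regular tree, the processes $(s_i(t),h_i(t))_{t\ge0}$ of a vertex and
any fixed number of its neighbors converge in finite-dimensional distributions
to independent copies of $(s(t),h(t))_{t\ge0}$.
\end{lem}

\begin{proof}
The functions $\E_{\mu'}[S_0S_u]$ are $2$-Lipschitz.
Pass to a subsequence along which they converge to some $C$,
and put $\Gamma=\beta^2C$, extended evenly.
Consider a vertex with phase $\theta(t)$ and state $s(t)$,
attached to $d$ or $d-1$ branches with configurations $z_j(t)$. Define
\[
\xi^d_t(u)=w\sum_jS_u(z_j(t))-s(t)\Gamma(u),\qquad u\ge0 .
\]
The local field of the vertex is exactly $\xi^d_t(0)+\beta^2s(t)$.

Given $s(0)=s$, the $z_j(0)$ are independent with law
$\mu^s=(1+sS_0\tanh w)\mu'$,
which is the equilibrium of a branch with bias $ws$.
Under this law $S_u$ has mean $wsC(u)+o(w)$.
By the central limit theorem, $(\theta(0),\xi^d_0)$ converges to $(\theta,\xi)$,
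both in finite-dimensional distributions and with the $L^2_{\rm loc}$ topology
on paths.

We claim that, for fixed $t,u\ge0$,
\begin{equation}
\E\Bigl|\xi^d_t(u)-\xi^d_0(t+u)+\int_0^t\Gamma(t+u-v)\,ds(v)\Bigr|\to0 .
\label{eq:step}
\end{equation}
By stationarity it suffices to treat $t\le1/2$ and add up the steps.

First prescribe the path of the vertex, with either no flip or one flip at time
$\tau$. Then the differences
$\Delta_j=S_u(z_j(t))-S_{t+u}(z_j(0))$ are independent.
By Lemma~\ref{lem:stab}, each is nonzero with probability $o(1)$.
Hence $w\sum_j(\Delta_j-\E\Delta_j)\to0$ in $L^2$,
and it remains to compute the means.

Without a flip, $z_j(t)$ has law $\mu^s$, and Eq.~(\ref{eq:step}) follows.
With a flip, $z_j(\tau)$ has law $\mu^s=e^{2wsS_0}\mu^{-s}$,
and the motion after $\tau$ preserves $\mu^{-s}$.
Expanding the exponential and using Lemma~\ref{lem:stab} again, we obtain
\[
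\E\,S_u(z_j(t))=-wsC(u)+2wsC(t-\tau+u)+o(w).
\]
This gives Eq.~(\ref{eq:step}) for the prescribed path, uniformly in $\tau$.

Given $s(0)$ and the $z_j(0)$, the actual flip time has density at most $1$,
because the fractional part of $\theta(0)$ is uniform.
So the actual mean error is at most the mean error without a flip,
plus the integral over $\tau$ of the mean errors with a flip.
This proves the claim.

Taking $u=0$ and integrating by parts, we see that the local field equals
\[
\xi^d_0(t)+\Gamma(t)s(0)-\int_0^t\Gamma'(t-v)s(v)\,dv
\]
up to an error that tends to zero in mean.
The phases are $1$-Lipschitz in $t$, hence tight, and each $\theta(t)$ is uniform.
Every joint limit point therefore solves Eqs.~(\ref{eq:xi}) and (\ref{eq:h}).
Uniqueness of the solution gives convergence.
The case of $d-1$ branches shows that $C(t)=\E[s(0)s(t)]$.

For several vertices, apply this argument to each of them,
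and omit from each sum $\xi^d_0$ the branches containing the other vertices.
This changes the sums by $O(w)$.
The remaining sums are independent given the initial states of the vertices,
and these states are asymptotically independent.
\end{proof}

The limit system is symmetric under $(\theta,\xi)\mapsto(\theta+1,-\xi)$,
so the signs removed from the tree do not affect the limit.
In the following sections we fix a self-consistent $\Gamma=\beta^2C$,
and we write $C(t)=\int e^{i\omega t}\rho(d\omega)$.

Put $y_u=s(0)\xi(u)+\beta^2$, which equals $s(u)h(u)$ until the first flip.
For $t\le1$ there is at most one flip in $[0,t]$,
and its probability is $\E\int_0^tr(y_u)\,du=\nu t$. Hence
\begin{equation}
C(t)=1-2\nu|t|\qquad(|t|\le1), \label{eq:tri}
\end{equation}
and $(y_u)_{0\le u\le1}$ is the process that appears in Eq.~(\ref{eq:Lambda}).

\section{Proof: Absence of Quasi-Periodicity}

The element drives each frequency of the field.
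If both concentrated near the same nonzero frequency,
the resonance would be incompatible with stationarity.
By self-consistency they have the same spectrum, so neither can concentrate.

\begin{lem}\label{lem:ac}
For every bounded open interval $I$ at positive distance from $0$,
\[
\rho(I)\le\frac{|I|}{\beta\operatorname{dist}(0,I)} .
\]
\end{lem}

\begin{proof}
Let $L$ be the generator of the unitary group $F\mapsto F\circ\Phi_t$.
Let $\Pi$ be the spectral projection of $-iL$ on $I$.
Then $\|\Pi s\|^2=\rho(I)$.

Take a Schwartz function $a$ such that $\chi(\omega)=\int a(u)e^{i\omega u}du$
is supported in $I$ and satisfies $0\le\chi\le1$. Put
\[
X=\int a\,\xi\,du,\qquad X'=-\int a'\xi\,du,\qquad
\gamma=\int a\,\Gamma\,du=\beta^2\int\chi\,d\rho .
\]
Along the flow, $X+\gamma s$ has no jumps, and its derivative is $X'$.
Thus $L(X+\gamma s)=X'$.
If $\omega_0$ is the midpoint of $I$, it follows that
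\[
\gamma L\Pi s=\Pi(X'-i\omega_0X)-(L-i\omega_0)\Pi X .
\]

We have $\|X\|^2=\beta^2\int\chi^2d\rho$ and
$\|X'-i\omega_0X\|^2=\beta^2\int(\omega-\omega_0)^2\chi^2d\rho$.
So each term on the right has norm at most $\frac12|I|\beta\sqrt{\rho(I)}$.
The left side has norm at least
$\gamma\operatorname{dist}(0,I)\sqrt{\rho(I)}$.
Letting $\chi$ increase to the indicator of $I$ proves the lemma.
\end{proof}

Consequently $\rho$ is the sum of $q\delta_0$ and an absolutely continuous
measure, which is nonzero by Eq.~(\ref{eq:tri}).
Accordingly, $\xi$ is the sum of a constant $\bar\xi\sim N(0,\beta^2q)$
and an independent mixing Gaussian process.

The Fourier transform of a nonzero compactly supported measure $m$ is analytic,
so it cannot vanish $\rho$-almost everywhere. Therefore
\begin{equation}
\E\Bigl(\int\xi\,dm\Bigr)^2>0\qquad\text{for every such }m. \label{eq:nondeg}
\end{equation}

\section{Proof: Unpredictability}

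Let $\HH$ be the Cameron--Martin space of $\xi$.
It consists of the functions $g(t)=\E[\hat g\,\xi(t)]$,
where $\hat g$ lies in the closed linear span of $\xi$,
and $\|g\|_\HH^2=\E\hat g^2$.
It is invariant under translations and reflections of time.
The shifts $\xi\mapsto\xi+g$ preserve null sets.

Let $\partial_g$ be the derivative along such a shift, with $\theta$ fixed.
For $G$ with square-integrable Malliavin derivative, put
$Y(G,g)=G\hat g-\partial_gG$.
We use Gaussian integration by parts \cite[Section~1.3]{Nualart} in the forms
\begin{align}
\E[Y(G,g)Z]&=\E[G\,\partial_gZ], \label{eq:ibp}\\
\E[Y(G,g)Y(G',g')]&=\E[GG']\langle g,g'\rangle_\HH
+\E[\partial_{g'}G\,\partial_gG']. \label{eq:iso}
\end{align}

\begin{lem}\label{lem:nd}
If $\Lambda>1$, then some nonzero $g\in\HH$ vanishes on $(-\infty,0]$.
\end{lem}

In other words, $\xi$ is not determined by its past.
The idea is that an error in predicting the field makes the next flip time
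uncertain, and this causes an error in predicting the state.
When the errors are small, the second is at least about $\Lambda$ times the first.
By self-consistency they are equal, so they cannot be small.

\begin{proof}
\emph{Step 1: prediction errors.}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner
product of $L^2[0,1]$.
For $a\in L^2[0,1]$, let $Q_T[a]$ be the squared $L^2$ distance of
$\int_0^1a(t)s(t)\,dt$ from the linear span of $\{s(t):-T\le t\le0\}$.
Let $\HH_T$ be the space of $g\in\HH$ that vanish on $[-T,0]$.
Since $\xi/\beta$ has the same covariance as $s$,
\begin{equation}
\max\{\langle a,g\rangle:g\in\HH_T,\ \|g\|_\HH\le1\}=\beta\,Q_T[a]^{1/2}.
\label{eq:dual}
\end{equation}

For $\kappa\ge0$ and $0<\ell\le1$, put
\[
B[a]=\|a\|^2-\kappa\|a\|_{H^{1/4}}^2,\qquad
\Lambda_\kappa(\ell)=4\beta^2\,
\E\,\frac{B[r'(y_\cdot)1_{[0,\ell]}]}{r(y_\ell)} .
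\]
Indicators of intervals are bounded in the Sobolev space $H^{1/4}(0,1)$,
and $\E|y_u-y_v|^4=O(|u-v|^2)$.
So the expectation of the Sobolev term is bounded uniformly in $\ell$.
Moreover, $\Lambda_0$ is continuous and $\Lambda_0(1)=\Lambda$.
We can therefore fix a small $\kappa>0$ and $\Lambda'>1$ such that
$\Lambda_\kappa(\ell)\ge\Lambda'$ for all $\ell$ close to $1$.

The set $\mathcal K=\{a\in H^{1/4}:\|a\|=1,\ B[a]\ge0\}$ is nonempty and compact
in $L^2$. Put $\epsilon_T=\min_{\mathcal K}Q_T$. Then
\begin{equation}
Q_T[a]\ge\epsilon_TB[a]\qquad\text{for all }a\in H^{1/4}. \label{eq:floor}
\end{equation}
Choose $\delta=1/n$ so small that $\Lambda_\kappa\ge\Lambda'$ on $[1-\delta,1]$,
and that no member of $\mathcal K$ vanishes almost everywhere on $[0,1-\delta]$.
The latter is possible by compactness.

\emph{Step 2: moving one flip.}
Let $\tau$ be the first flip time after $0$,
and let $\mathcal E=\{1-\delta<\tau<1\}$.
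The integral $\int_0^\tau r(y_u)\,du$ is the initial distance of $\theta$ to the
next integer, which is uniform and independent of $(s,\xi)$.
Hence, on $\mathcal E$, the conditional density of $\tau$ at $\ell$ is
$r(y_\ell)$, and
\[
\partial_g\tau=-\frac{s}{2\beta}\langle p,g\rangle,
\qquad\text{where}\qquad
p(u)=\frac{2\beta\,r'(y_u)1_{u<\tau}}{r(y_\tau)} .
\]

Consider functions $\varphi(\tau)\psi(s,\xi(u_1),\dots,\xi(u_l))$,
where $\varphi$ is smooth with compact support in $(1-\delta,1)$,
$\psi$ is $C^1$ and bounded with bounded derivatives, and $u_i\in[0,1]$.
They span a dense subspace of the square-integrable functions of
$(\tau,s,\xi|_{[0,1]})$ on $\mathcal E$.
Choose an orthonormal basis $G_1,G_2,\dots$ in their span.
Since $\E[1_{\mathcal E}r(y_\tau)^{-2}]<\infty$, there are constants $c_i$ with
\begin{equation}
\E(\partial_gG_i)^2\le c_i\sup_{[0,1]}g^2 . \label{eq:small}
\end{equation}

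For $1\le j\le n$, put $v_j=j\delta-1$, and define the deterministic functions
\[
a_{ji}=\E[G_i\,a(v_j+\tau)\,p].
\]
The maps $a\mapsto a_{ji}$ are bounded from $L^2$ to $H^{1/4}$.
Parseval's identity, in both norms, gives
\begin{equation}
\sum_iB[a_{ji}]=\int_{1-\delta}^1a(v_j+\ell)^2\Lambda_\kappa(\ell)\,d\ell
\ge\Lambda'\int_{(j-1)\delta}^{j\delta}a^2 . \label{eq:pars}
\end{equation}

For $g\in\HH_T$, let $Y_{ji}=Y(G_i,g)\circ\Phi_{v_j}$.
This variable vanishes unless the first flip after time $v_j$ occurs in
$((j-1)\delta,j\delta)$.
On that event there is no other flip in $[v_j,1]$.
Adding a small multiple of $g$ to $\xi_{v_j}$ moves this flip,
and it changes no $s(t)$ with $v_j-T\le t\le0$.
By Eq.~(\ref{eq:ibp}) and the invariance of the measure,
\begin{equation}
\begin{gathered}
\E[Y_{ji}s(t)]=0\qquad(v_j-T\le t\le0),\\
\E\Bigl[Y_{ji}\int_0^1a\,s\,dt\Bigr]=-\beta^{-1}\langle a_{ji},g\rangle .
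\end{gathered}
\label{eq:resp}
\end{equation}
The second identity holds first for continuous $a$, and then for $a\in L^2$
by continuity.

\emph{Step 3: $\epsilon_T>0$ for $T=0,\delta,2\delta,\dots$.}
For $T=0$ this follows from Eq.~(\ref{eq:nondeg}).
Suppose that $\epsilon_T>0$, and that $Q_{T+\delta}[a]=0$ for some
$a\in\mathcal K$.
For $j<n$ we have $v_j-T\le-T-\delta$.
So Eq.~(\ref{eq:resp}) gives $\langle a_{ji},g\rangle=0$ for all $g\in\HH_T$.
By Eqs.~(\ref{eq:dual}) and (\ref{eq:floor}), $B[a_{ji}]\le0$ for all $i$.
By Eq.~(\ref{eq:pars}), $a$ vanishes on $[0,1-\delta]$.
This contradicts the choice of $\delta$.

\emph{Step 4: conclusion.}
Suppose that the lemma is false, so that $\bigcap_T\HH_T=\{0\}$.
Then any unit vectors $g_T\in\HH_T$ converge weakly to zero,
and hence uniformly on $[0,1]$.
Let $a^T\in\mathcal K$ attain $\epsilon_T$,
and pass to a subsequence with $a^T\to a$ in $L^2$.
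By Eq.~(\ref{eq:pars}) and continuity, there are $m$ and $\Lambda''>1$ such that
\[
\sum_{j\le n}\sum_{i\le m}B[a^T_{ji}]\ge\Lambda''
\qquad\text{for all large }T .
\]

For each pair $(j,i)$, define $Y_{ji}$ with a unit vector $g\in\HH_T$ that attains
the maximum in Eq.~(\ref{eq:dual}) for $a^T_{ji}$.
Variables with different $j$ have disjoint supports,
because two flips cannot both lie in $(0,1)$.
For equal $j$ we apply Eqs.~(\ref{eq:iso}) and (\ref{eq:small}).
It follows that the Gram matrix of these $nm$ variables tends to the identity.

By Eq.~(\ref{eq:resp}), they are all orthogonal to $s(t)$ for $-T\le t\le0$.
Bessel's inequality and Eq.~(\ref{eq:floor}) now give
\[
\epsilon_T=Q_T[a^T]\ge(1-o(1))\sum_{j\le n}\sum_{i\le m}Q_T[a^T_{ji}]
\ge(1-o(1))\Lambda''\epsilon_T .
\]
This is impossible, since $\epsilon_T>0$.
\end{proof}

\section{Proof: Ergodic Dynamics}

Assume that $\Lambda>1$.
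For a bounded continuous $\phi$ and $\omega\in\R$, let
\[
F=\lim_{T\to\pm\infty}\frac1T\int_0^Te^{-i\omega t}\phi(s(t),h(t))\,dt .
\]
By the mean ergodic theorem, both limits exist in $L^2$ and agree,
and $F\circ\Phi_t=e^{i\omega t}F$.
The quantity $M=\bar\xi+\beta^2qs$ is conserved,
since $\bar\xi$ jumps by $2s\beta^2q$ at a flip from $s$ to $-s$.

\begin{lem}\label{lem:hopf}
If $\omega\ne0$, then $F=0$. If $\omega=0$, then $F$ is a function of $M$.
\end{lem}

\begin{proof}
All identities below hold almost everywhere.
If $g\in\HH$ vanishes on $[0,\infty)$, then adding $g$ to $\xi$ does not change
the future of $(s,h)$.
If $g$ vanishes on $(-\infty,0]$, it does not change the past.
In both cases $F(\theta,\xi+g)=F(\theta,\xi)$.

Take $g$ from Lemma~\ref{lem:nd}, translated so that its support starts at $0$.
Choose a small $t_0>0$ with $g(t_0)\ne0$.
Put $\ell=2t_0$ and $\tilde g(t)=g(\ell-t)$,
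so that $\tilde g$ vanishes on $[\ell,\infty)$.
If the fractional part of $\theta$ is less than $1-\ell$, then
\[
\Phi_\ell(\theta,\xi)=(\theta+V(\xi),\,\xi(\ell+\cdot)),\qquad
V(\xi)=\int_0^\ell r(s\xi(u)+\beta^2)\,du\le\ell .
\]
The invariance of $F$ under future-preserving shifts, applied at time $\ell$,
gives
\[
F(\theta,\xi)=F\bigl(\theta+V(\xi)-V(\xi+b\tilde g),\ \xi+b\tilde g\bigr)
\]
whenever the fractional part of $\theta$ lies in $(\ell,1-2\ell)$.

Now add $b\tilde g$ in this way, add $cg$, subtract $b\tilde g$,
and subtract $cg$.
For fractional parts in $(3\ell,1-3\ell)$ and all rational $b,c$, we obtain
$F(\theta,\xi)=F(\theta+\Theta,\xi)$, where
\[
\Theta=V(\xi)-V(\xi+b\tilde g)+V(\xi+b\tilde g+cg)-V(\xi+cg).
\]
As $b,c\to0$, we have
\[
\Theta=bc\,(\mathcal I+o(1)),\qquad
\mathcal I=\int_0^\ell r''(y_u)g(u)\tilde g(u)\,du .
\]

We claim that $\mathcal I\ne0$ almost surely.
For each $e\in\HH$, Fubini's theorem along lines shows that
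$\partial_e\mathcal I=0$ almost everywhere on $\{\mathcal I=0\}$.
By Eq.~(\ref{eq:nondeg}), the restrictions of $\HH$ are dense in $C[0,\ell]$.
Using a countable dense family, we find that $r'''(y_u)g(u)\tilde g(u)$ vanishes
identically on this event.
In particular, $r'''(y_{t_0})=0$.
This has probability zero, since $r$ is analytic, bounded and nonconstant.

Thus, for almost every $\xi$, the function $F(\cdot,\xi)$ is invariant under
arbitrarily small nonzero translations on the stated interval.
Hence it is constant there.
Letting $\ell\to0$, we conclude that $F=F(s,\xi)$.

Orbits without a flip now give
$F(s,\xi(t+\cdot))=e^{i\omega t}F(s,\xi)$ for $0\le t\le1/2$.
Since $\xi-\bar\xi$ is mixing and independent of $\bar\xi$,
we have $F=0$ for $\omega\ne0$.
For $\omega=0$, $F$ is a function of $(s,\bar\xi)$, that is, of $(s,M)$.
Given $(s,\xi)$, a flip before time $1/2$ has positive probability,
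and it preserves both $F$ and $M$.
Hence $F$ depends only on $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The bound on the density follows from Lemmas~\ref{lem:local}, \ref{lem:mf}
and \ref{lem:ac}. The Riemann--Lebesgue lemma then gives $C(t)\to q$.

Let $\Lambda>1$, and suppose that $\alpha=\beta^2q>0$.
Take $\phi=s$ and $\omega=0$, so that $q=\E F^2$.
By Lemma~\ref{lem:hopf}, $F=\E[s\mid M]$.
Given $s$, the law of $M$ is $N(\alpha s,\alpha)$, and so $F=\tanh M$.
With $\zeta\sim N(0,\alpha)$, we obtain
\[
q=e^{-\alpha/2}\,\E[\sinh\zeta\tanh\zeta]
<e^{-\alpha/2}\,\E[\zeta\sinh\zeta]=\alpha=\beta^2q .
\]
This contradicts $\beta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We now know that $q=0$, and hence $M=0$.
By Lemma~\ref{lem:hopf}, the spectral measure of $\phi(s,h)-\E\phi(s,h)$
has no atoms.
By Wiener's theorem, the absolute value of its covariance function tends to zero
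in the Ces\`aro sense.
The same then holds for products $\prod_{a\le k}\phi_a$ over $k$ independent
copies of the limit system, and such products span a dense subspace of $L^2$.
Therefore, for these $k$ copies, the time average $\bar f_T$ of $f$ converges in
$L^2$ to its mean $c$.

Suppose that Eq.~(\ref{eq:main}) fails along some sequence $d,T_0\to\infty$.
Pass to a subsequence as in Lemma~\ref{lem:mf}, and let $\epsilon>0$.
Choose $T_1$ such that $\|\bar f_{T_1}-c\|_2<\epsilon$ in the limit system.
By Lemmas~\ref{lem:local} and \ref{lem:mf}, the same inequality holds for the
finite machine, once $d$ and then $N$ are large.
Cutting $[0,T]$ into blocks of length $T_1$ and using stationarity, we obtain
\[
\|\bar f_T-c\|_2\le\epsilon+2\|f\|_\infty T_1/T\qquad(T_1\le T\le\infty).
\]
Finally, $\langle f\rangle$ is the conditional mean of $\bar f_T$ given the
weights and the chosen elements.
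Thus $\|\bar f_T-\langle f\rangle\|_2\le\|\bar f_T-c\|_2$.
Since $\epsilon$ is arbitrary, we have a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
For (b), admissibility is immediate.
Since speeds are at most $1$, we have $\Lambda\ge4\beta^2\E\,r'(y_0)^2$,
and for the modified function this grows like $n^2$.

For (a), put $b=\beta^2$, $p=b/(2+8b)$ and $x=2\nu t$.
We have $4(r_0')^2=\sech^4y\ge e^{-2y^2}$ and $1/r_0=1+e^{2y}$.
Gaussian integration gives
\begin{gather*}
\E[e^{2y_t}\mid y_0]=e^{2(1-x)y_0+2bx(3-x)},\\
\E\,e^{-2y_0^2+\lambda y_0}=\frac{e^{-b/2+p(\lambda+1)^2}}{\sqrt{1+4b}} .
\end{gather*}
Therefore
\[
\Lambda\ge\frac{be^{-b/2}}{\sqrt{1+4b}}
\left(e^p+\int_0^1e^{9p+(2b-4p)x(3-x)}\,dt\right).
\]

With $\zeta\sim N(0,b)$, we also have
\[
1\ge2\nu=e^{-b/2}\,\E\sech\zeta\ge x_0:=e^{-b/2}(1+b)^{-1/2}.
\]
Hence $\int_0^1x(3-x)\,dt\ge x_0(3/2-x_0/3)$.

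For $1/2\le b\le1$, we have $p\ge1/12$, $2b-4p\ge4b/3$ and $x_0\le0.636$.
On this range $bx_0$ and the prefactor are increasing,
so they are at least $0.317$ and $0.224$, respectively.
The mean of the exponent is thus at least
$0.75+\frac43\cdot0.317\cdot1.288>1.29$.
By Jensen's inequality,
\[
\Lambda\ge0.224\,(e^{1/12}+e^{1.29})>1.05 . \qedhere
\]
\end{proof}

\section{Concluding Remarks}

We have shown that a deterministic machine with identical elements can
sample a spin glass correctly, at temperatures down to the transition.
For two elements, correct sampling comes from quasi-periodicity and depends on
an irrational rotation number.
For many elements the mechanism is the opposite one.
Resonance destroys quasi-periodicity, and the inequality $\Lambda>1$,
which is stable under small changes of $\beta$, takes the place of irrationality.

The condition $\Lambda>1$ is used only to prove Lemma~\ref{lem:nd},
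and it measures the amplification of prediction errors by a single flip.
It fails for the standard speed function when $\beta$ is small.
We expect that Theorem~\ref{thm:main} still holds there,
but we have not proved it.
For that speed function and $\beta<1/\sqrt2$, what we have proved is the
absolute continuity in Theorem~\ref{thm:spec}.

Our results have other limits.
They concern equilibrium initial values, zero biases and bounded speeds,
so they do not cover the unbounded choice $C_i=1$.
They give no rate in $d$.
In particular, they recover the joint law of $s_i$ and $h_i$,
but not each edge correlation to its natural precision $d^{-1/2}$.

The arguments of Sections 4--6 concern only the limit system.
They would therefore apply to the fully connected spin glass
once Lemma~\ref{lem:mf} is established there.
Exact sampling at a fixed degree seems to require a different method.

\end{document}
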